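# Nearly Minimax Optimal Equilibrium Learning for Discounted Stochastic Games without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning in an unknown general-sum discounted stochastic game from a single trajectory, with no resets and no assumption on the dynamics. We require that the play of the learning algorithm itself, continued from the current history, be close to a correlated equilibrium. We propose an algorithm named Threat-VI whose equilibrium gaps over $T$ steps sum to $\tilde O(\sqrt{SAT}/(1-\gamma)^{1.5})$, plus a term polylogarithmic in $T$. Here $S$ is the number of states, $A$ is the number of joint actions and $\gamma$ is the discount factor. In terms of these parameters, the rate is minimax optimal up to logarithmic factors. We also give a polynomial-time algorithm for $m$ players with at most $B$ actions each, whose play is an $\epsilon$-correlated equilibrium at all but $\tilde O(mS^2B^2/((1-\gamma)^8\epsilon^4))$ steps of the infinite trajectory. Both algorithms run monotone optimistic value iteration on the payoffs to which the players can be held after a deviation.

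## 1 Introduction

A basic goal of multi-agent reinforcement learning is to reach equilibrium play in an unknown environment. In a repeated game, simple learning rules lead to correlated equilibria (Foster and Vohra, 1997; Hart and Mas-Colell, 2000). In a discounted Markov decision process (MDP), one agent can act near-optimally at all but polynomially many steps of a single trajectory, whatever the dynamics (Kakade, 2003; Strehl et al., 2006). Stochastic games (Shapley, 1953) contain both models. However, the known guarantees for general-sum stochastic games rely on resets, on a simulator, or on restrictions on the game. To the best of our knowledge, it has remained open whether equilibrium play can be learned efficiently on one trajectory of an arbitrary stochastic game.

For one agent, He, Zhou and Gu (2021) treat the learner as a non-stationary policy and compare its value with the optimal value at each visited state. Their algorithm UCBVI-$\gamma$ performs one optimistic backup per step and never lets an estimate increase. The changes in the estimates therefore telescope, and a law of total variance along the trajectory gives the minimax regret $\tilde O(\sqrt{SAT}/(1-\gamma)^{1.5})$.

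This criterion extends naturally to games, but the algorithm meets three obstacles. First, equilibrium values are not unique, and the equilibrium backup is not monotone. There is no fixed value function to concentrate around, and the standard model-based analysis pays an extra factor of $S$ in sample complexity even with resets (Liu et al., 2021). Second, computing a stationary policy that is an approximate coarse correlated equilibrium from every state is PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023). Third, the number of joint actions is exponential in the number of players.

In this paper, we apply the monotone iteration of He et al. to *threat values*. These are upper bounds on what a player can earn against a stored punishment policy. A threat stays valid when other threats are lowered, and any correlated equilibrium of the stage game either pays a player her threat value or supplies a better threat. Our contributions are as follows.

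- We propose Threat-VI and show that its equilibrium regret is $\tilde O(\sqrt{SAT}/(1-\gamma)^{1.5})$ for large $T$. This matches the lower bound for MDPs with $A$ actions. Given $A$, the leading term depends only logarithmically on the number of players.
- We propose Delayed-Threat, which has a finite sample complexity of exploration. This bound and the running time are polynomial in the number of players and in the individual action counts.

Table 1 compares these results with earlier ones.

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $x\vee y=\max\{x,y\}$. For a distribution $p$ and a function $f$, let $pf$ be the mean, $\sigma_p(f)$ the standard deviation, and $\|f\|_p=\sqrt{p(f^2)}$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ and $\tilde\Omega(\cdot)$ also hide logarithms. Throughout, $h=1-\gamma$.

## 2 Related Work

**Table 1.** Leading terms, up to logarithms. The rows with resets count the episodes of length $H$ needed to output an equilibrium. Our rows count the steps at which the actual play is not an equilibrium, which for Threat-VI are counted among the first $T$ steps.

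| Algorithm | Game | Resets | Sample complexity | Regret |
|---|---|---|---|---|
| UCBVI-$\gamma$ (He et al., 2021) | one player | no | N/A | $\sqrt{SAT}/h^{1.5}$ |
| Multi-Nash-VI (Liu et al., 2021) | general-sum | yes | $H^4S^2A/\epsilon^2$ | episodic only |
| V-learning (Jin et al., 2021) | general-sum | yes | $H^5SB^2/\epsilon^2$ | N/A |
| **Threat-VI** | general-sum | no | $SA/(h^3\epsilon^2)$ | $\sqrt{SAT}/h^{1.5}$ |
| **Delayed-Threat** | general-sum | no | $mS^2B^2/(h^8\epsilon^4)$ | $(mS^2B^2)^{1/4}T^{3/4}/h^2$ |
| Lower bound (from He et al., 2021) | | no | N/A | $\sqrt{SBT}/h^{1.5}$ |

**Learning without Resets.** For discounted MDPs, the sample complexity of exploration was studied by Kakade (2003), Strehl et al. (2006) and Lattimore and Hutter (2012). Regret was studied by Liu and Su (2020), He et al. (2021) and Zamir et al. (2026). For two-player constant-sum games, see Brafman and Tennenholtz (2002) and Wei et al. (2017). Cai et al. (2023) give uncoupled dynamics for zero-sum games with arbitrary transitions, and prove a "path convergence" rate of $T^{-1/10}$. Zehfroosh and Tanner (2020) give a general-sum PAC algorithm built on Nash Q-learning, whose analysis restricts the stage games.

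**Learning General-sum Games.** Liu et al. (2021) analyze an optimistic model-based method for episodic games. Jin et al. (2021) and Song et al. (2022) remove the dependence on joint actions by running a bandit algorithm at each state. Daskalakis et al. (2023), Cui et al. (2023) and Wang et al. (2023) do so with non-stationary Markov output policies. All of these use resets. The algorithms that avoid joint actions certify an output policy, which differs from the play during learning. Yorulmaz et al. (2026) prove conditional hardness and sub-exponential upper bounds for independent learners in discounted games. Our learner is a mediator who sees the actions taken, so their hardness result does not apply to it.

**Equilibria Supported by Threats.** Enforcing a correlated equilibrium of a stochastic game by minmax threats is classical (Solan and Vieille, 2002). Littman and Stone (2005) use threats for efficient computation, and Brafman and Tennenholtz (2004) use them for learning with average payoffs. Gan and Majumdar (2025) compute optimal history-dependent correlated equilibria when the model is known. In our setting the discount factor is fixed, and the threats must be certified from a trajectory on which nobody deviates.

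## 3 Preliminaries

A discounted stochastic game has $m$ players, a state space $\mathcal S$ of size $S$, and action sets $\mathcal A_1,\dots,\mathcal A_m$. Let $\mathcal A=\prod_i\mathcal A_i$, $A=|\mathcal A|$ and $B=\max_i|\mathcal A_i|$. When the joint action $a$ is taken at state $s$, a reward vector in $[0,1]^m$ and a next state are drawn from an unknown law that depends only on $(s,a)$. The mean reward of player $i$ is $r_i(s,a)$, and the next state has law $P(\cdot|s,a)$. To avoid questions of measurability, we let rewards take finitely many values. Their number plays no role.

The learner is a *mediator*. At step $t$ it draws a joint recommendation $a_t$ and privately tells each player $i$ the component $a_{t,i}$. It then observes the actions taken, the rewards $R_{t,i}$ and the next state $s_{t+1}$. Let $\mathcal F_t$ be the history up to and including $s_t$, with the mediator's past random draws, and let $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Probabilities refer to the trajectory on which everybody obeys. The value of obeying is
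$$V_{t,i}=\mathbb E_t\sum_{k\ge0}\gamma^kR_{t+k,i}.$$
Let $V^\dagger_{t,i}$ be the supremum of the same expectation over all strategies of player $i$ from step $t$ on, when the others obey. The deviating player knows the game and the algorithm. At each step she sees the entire past and her own current recommendation. The continuation play at step $t$ is an *$\epsilon$-correlated equilibrium* if $V^\dagger_{t,i}\le V_{t,i}+\epsilon$ for all $i$.

For $M:\mathcal A\to\mathbb R$, define
$$\mathrm{val}_i(M)=\min_{\nu\in\Delta(\mathcal A_{-i})}\ \max_{x\in\mathcal A_i}\ \mathbb E_{a_{-i}\sim\nu}M(x,a_{-i}).$$
This map is monotone and commutes with adding constants. By contraction, there are unique $[0,1]$-valued functions $q_i^*$ and $v_i^*$ with
$$q_i^*=hr_i+\gamma Pv_i^*,\qquad v_i^*(s)=\mathrm{val}_i\big(q_i^*(s,\cdot)\big).$$
These are the normalized minmax values of player $i$.

A *threat* against player $i$ consists of a function $U_i:\mathcal S\to[0,1]$ and a policy $\nu_i:\mathcal S\to\Delta(\mathcal A_{-i})$. Its *stage payoff* is $G_i=hr_i+\gamma PU_i$. The threat is *valid* if
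$$\max_{x\in\mathcal A_i}\mathbb E_{a_{-i}\sim\nu_i(s)}G_i(s,x,a_{-i})\le U_i(s)\qquad\text{for all }s. \tag{3.1}$$
For a map $\phi:\mathcal A_i\to\mathcal A_i$, we write $\phi\diamond a=(\phi(a_i),a_{-i})$.

## 4 Main Results

### 4.1 Algorithms

At each step $t$, both algorithms hold $\mathcal F_t$-measurable threats $(U_{t,i},\nu_{t,i})$, with stage payoffs $G_{t,i}$. They react to disobedience in the same way.

**Trigger rule.** Suppose the first disobedience occurs at step $t$ and is by player $i$, taking the smallest index if there are several. The mediator then stops learning. At every later step, in state $s$, it recommends a fresh draw from $\nu_{t,i}(s)$ to the other players and a fixed action to player $i$.

It remains to describe the algorithms on obedient histories. Let $N_t(s,a)$ count the visits to $(s,a)$ before step $t$. Let $\hat r_{t,i}$ and $\hat P_t$ be the empirical rewards and transitions from these visits. For an unvisited pair, take $\hat r_{t,i}=0$ and $\hat P_t$ uniform. Set
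$$L=\log\frac{16mS^2AT}{\delta},\qquad \rho_t=\frac{L}{N_t\vee1},\qquad \kappa_t=2\sqrt{S\rho_t},\qquad \beta=\sqrt{h/S}.$$
We omit the argument $(s,a)$ when it is clear.

> **Algorithm 1: Threat-VI**
>
> Initialize $Q_{0,i}$, $U_{0,i}$, $C_0$ and $W_0$ to the constant $1$. For $t=1,2,\dots$:
>
> 1. For all $(s,a)$ and $i$, compute
> $$\begin{aligned}\mathrm{UCB}_{t,i}&=h\sqrt{\rho_t}+\sqrt{2\rho_t}\,\sigma_{\hat P_t}(U_{t-1,i})+3\kappa_t\|W_{t-1}\|_{\hat P_t}+2\kappa_t^2,\\ Q_{t,i}&=\min\big\{Q_{t-1,i},\ h\hat r_{t,i}+\gamma\hat P_tU_{t-1,i}+\mathrm{UCB}_{t,i}\big\},\\ C_t&=\min\big\{C_{t-1},\ 9\kappa_t+\gamma\hat P_tW_{t-1}\big\}.\end{aligned}$$
> 2. Set $U_{t,i}(s)=\mathrm{val}_i(Q_{t,i}(s,\cdot))$, with minimizer $\nu_{t,i}(s)$. Set $W_t(s)=\max_aC_t(s,a)$.
> 3. If $W_t(s_t)>\beta$, *explore*: recommend the first maximizer of $C_t(s_t,\cdot)$.
> 4. Otherwise, draw $a_t$ from a correlated equilibrium of the normal-form game $(Q_{t,i}(s_t,\cdot))_{i\in[m]}$.

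The update of $Q_{t,i}$ is the clipped one-step iteration of He et al. (2021), with a Bernstein bonus in the style of Azar et al. (2017). The next-state value is a minmax value, although the recommendations come from a correlated equilibrium.

The table $W_t$ bounds $U_{t,i}-v_i^*$ for all players at once. It is a reward-free error recursion of the kind used by Kaufmann et al. (2021), and the explicit choice between exploring and exploiting follows Kearns and Singh (2002). Exploration only has to reach the accuracy $\beta$, which does not depend on $T$.

The second algorithm never enumerates joint actions. Given $\epsilon\in(0,1/h]$, set
$$b=\frac{\epsilon h^2}{6},\qquad L'=\log\frac{12m^2S^2B}{b\delta},\qquad N=\Big\lceil\frac{25B^2L'}{b^2}\Big\rceil,\qquad \eta=\sqrt{L'/N}.$$
It uses the following *swap learner*, which combines the reduction of Blum and Mansour (2007) with the estimator of Neu (2015). In round $k$, the learner forms the stochastic matrix
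$$M_k(x,x')\propto\exp\Big(-\eta\sum_{j<k}\pi_j(x)\hat\ell_j(x')\Big)$$
and draws $x_k$ from its stationary distribution $\pi_k$. On receiving a payoff $y_k\in[0,1]$, it sets $\hat\ell_k(x)=(1-y_k)\mathbf 1\{x=x_k\}/(\pi_k(x)+\eta)$.

> **Algorithm 2: Delayed-Threat**
>
> Initialize $U_i\equiv1$ and choose $\nu_i$ arbitrarily. The algorithm runs in phases. When a phase starts, every state is marked *unsolved* and receives a fresh swap learner for each player. At step $t$, with $s=s_t$:
>
> 1. If $s$ is solved, draw $a_t\sim\mu_s$.
> 2. Otherwise, take a *learning step*. Each learner at $s$ independently draws its player's recommendation, and receives the payoff $hR_{t,i}+\gamma U_i(s_{t+1})$.
> 3. If this was the $N$-th learning step at $s$ in the phase, the *batch* at $s$ is complete. Let $\mu_s$ be the average of its $N$ product distributions, and let $\bar y_i$ be the average payoff of player $i$.
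>    - If $\bar y_i+2b>U_i(s)$ for all $i$, mark $s$ as solved.
>    - Otherwise, for each $i$ with $\bar y_i+2b\le U_i(s)$, set $U_i(s)\leftarrow\bar y_i+b$ and let $\nu_i(s)$ be the marginal of $\mu_s$ on $\mathcal A_{-i}$. Then start a new phase.

Here $(U_{t,i},\nu_{t,i})$ denotes the threat held at the start of step $t$. Accepting only large decreases is an idea from delayed Q-learning (Strehl et al., 2006), and the use of one bandit learner per state and player comes from V-learning. Algorithm 2 does not try to learn $v_i^*$, which can depend on one hidden joint action among exponentially many.

**Computational complexity.** A step of Algorithm 1 takes $O(mS^2A)$ arithmetic operations and solves $mS+1$ linear programs of size polynomial in $m$ and $A$. A learning step of Algorithm 2 solves $m$ linear systems of size at most $B$. Each stored distribution is a mixture of $N$ product distributions. Hence the time per step and the memory of Algorithm 2 are polynomial in $m$, $S$, $B$, $1/h$, $1/\epsilon$ and $\log(1/\delta)$.

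### 4.2 Regret Analysis

We first define the performance measure.

**Definition 4.1.** The equilibrium gap and the regret of a mediator are
$$\mathrm{Gap}_t=\max_{i\in[m]}\big(V^\dagger_{t,i}-V_{t,i}\big),\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\mathrm{Gap}_t.$$

**Remark 4.2.** For one player, $V^\dagger_{t,1}$ is the optimal value at $s_t$, and this is the regret of He et al. (2021). For several players, it measures the incentive to deviate at every history that is actually reached. It does not require the punishment after a deviation to be an equilibrium.

**Theorem 4.3.** Fix $T\ge1$, $\delta\in(0,1)$ and $\epsilon\in(0,1/(1-\gamma)]$. In every stochastic game, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\sum_{t=1}^T(\mathrm{Gap}_t-\epsilon)_+=O\bigg(\frac{SAL^2}{(1-\gamma)^3\epsilon}+\frac{S^3AL^2+mS^2}{(1-\gamma)^5}\bigg). \tag{4.1}$$
In particular, with probability at least $1-\delta$,
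$$\mathrm{Regret}(T)=O\bigg(\frac{L\sqrt{SAT}}{(1-\gamma)^{1.5}}+\frac{S^3AL^2+mS^2}{(1-\gamma)^5}\bigg).$$

**Remark 4.4.** If $m\le SA$, the first term of the regret dominates once $T=\tilde\Omega(S^5A/(1-\gamma)^7)$. Algorithm 1 does not use $\epsilon$. Dividing (4.1) by $\epsilon$ bounds the number of steps $t\le T$ with $\mathrm{Gap}_t>2\epsilon$. For small $\epsilon$ this number is $\tilde O(SA/((1-\gamma)^3\epsilon^2))$, which is the order of the MDP lower bound of Lattimore and Hutter (2012).

The next theorem removes the dependence on the number of joint actions.

**Theorem 4.5.** Fix $\delta\in(0,1)$ and $\epsilon\in(0,1/(1-\gamma)]$. In every stochastic game, with probability at least $1-\delta$, Algorithm 2 satisfies
$$\big|\{t\ge1:\mathrm{Gap}_t>\epsilon\}\big|=O\bigg(\frac{mS^2B^2L'}{(1-\gamma)^8\epsilon^4}\bigg).$$
With $\epsilon$ tuned to $T$, its regret is $\tilde O\big((mS^2B^2)^{1/4}T^{3/4}/(1-\gamma)^2\big)$ with the same probability.

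**Remark 4.6.** Algorithm 2 takes finitely many learning steps, so the observed play eventually follows one stationary policy. This is consistent with the PPAD-hardness of stationary equilibria, because a deviation is met with a different policy.

We also record the lower bound that games inherit from MDPs.

**Theorem 4.7 (from He et al., 2021).** Let $L_0=\log(300S^4T^2/(1-\gamma))\log(10ST)$. Suppose $\gamma\ge2/3$, $B\ge30$ and $T\ge100SBL_0/(1-\gamma)^4$. For any action sets of maximum size $B$ and any mediator, there is a game with $2S$ states in which
$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{\sqrt{SBT}}{10000(1-\gamma)^{1.5}}-\frac{4\sqrt{STL_0}}{(1-\gamma)^{1.5}}-\frac{8S}{(1-\gamma)^2}.$$

He et al. prove this for MDPs with $B$ actions. They bound the average over a fixed finite family, so the result covers randomized learners. To obtain the statement for games, let a player with $B$ actions control the MDP, and give the other players zero rewards and no influence.

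**Remark 4.8.** When $B$ exceeds a constant multiple of $L_0$ and $T$ is large, the lower bound has order $\sqrt{SBT}/(1-\gamma)^{1.5}$. Thus Theorem 4.3 has the optimal dependence on $S$, $T$ and $\gamma$, and it is nearly minimax optimal over games with $A$ joint actions. For a prescribed split of the actions among the players, a factor $\sqrt{A/B}$ remains between the bounds.

## 5 Proof of the Main Results

We prove Theorems 4.3 and 4.5 here and defer the proofs of the lemmas to the appendix. Both proofs track
$$X_{t,i}=\max\big\{hV^\dagger_{t,i},\,U_{t,i}(s_t)\big\}-hV_{t,i}\in[0,1].$$
This quantity bounds both the gain from deviating and the amount by which obedience falls short of the threat value. In particular, $h\,\mathrm{Gap}_t\le\max_iX_{t,i}$.

**Lemma 5.1.** Fix a player $i$ and an obedient history at step $t$. Suppose that $(U_{t,i},\nu_{t,i})$ is valid, and that for some $e\ge0$ and all $\phi:\mathcal A_i\to\mathcal A_i$,
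$$\max\big\{U_{t,i}(s_t),\ \mathbb E_tG_{t,i}(s_t,\phi\diamond a_t)\big\}\le\mathbb E_tG_{t,i}(s_t,a_t)+e. \tag{5.1}$$
Then
$$X_{t,i}\le e+\gamma\,\mathbb E_t\big[X_{t+1,i}+\|U_{t,i}-U_{t+1,i}\|_\infty\big].$$

The hypotheses involve only the history at step $t$. We can therefore apply the lemma along any trajectory in a high-probability event without conditioning on that event. The next lemma sums such recursions.

**Lemma 5.2.** Let $Z_t\in[0,1]$ be $\mathcal F_t$-measurable, and let $u\ge1$ and $\theta\in(0,1]$. Each of the following statements holds with probability at least $1-e^{-u}$, simultaneously for all $n$.

(a) $\sum_{t\le n}\mathbb E_tZ_{t+1}\le(1+\theta)\sum_{t\le n}Z_{t+1}+2u/\theta$.

(b) If $Z_t\le\gamma\mathbb E_tZ_{t+1}+g_t$ for all $t\le n$, then $\sum_{t\le n}Z_t\le\frac2h\sum_{t\le n}g_t+\frac{10u}{h^2}$.

### 5.1 Proof of Theorem 4.3

Let $K=SAL^2$ and $\Lambda=S^2(K+m)/h^3$. Let $\chi_t=\mathbf 1\{W_t(s_t)>\beta\}$ indicate exploration, let $\bar\rho_t=\rho_t(s_t,a_t)$, and define
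$$d_t=\|W_{t-1}-W_t\|_\infty\vee\max_i\|U_{t-1,i}-U_{t,i}\|_\infty .$$
All tables lie in $[0,1]$ and are nonincreasing in $t$. Telescoping and the bound on harmonic sums give
$$\sum_{t\ge1}d_t\le(m+1)S,\qquad \sum_{t\le T}\bar\rho_t\le SAL(2+\log T)\le K. \tag{5.2}$$

The first lemma shows that the threats are valid.

**Lemma 5.3.** There is an event $\mathcal E$ of probability at least $1-3\delta/8$ on which the following hold for all $t\le T$, $i$ and $(s,a)$:
$$\big\|\sqrt{\hat P_t}-\sqrt P\big\|_2\le\kappa_t,\qquad 0\le Q_{t,i}-G_{t,i}\le2\,\mathrm{UCB}_{t,i}+d_t .$$
In particular, $(U_{t,i},\nu_{t,i})$ is valid.

We work on $\mathcal E$ and with $t\le T$. Define
$$e_{t,i}=\chi_t+\mathbb E_t\big[(Q_{t,i}-G_{t,i})(s_t,a_t)\big]\ge0 .$$
We claim that (5.1) holds with $e=e_{t,i}$. This is trivial if $\chi_t=1$. Otherwise $a_t$ is drawn from a correlated equilibrium, so
$$\mathbb E_tG_{t,i}(s_t,\phi\diamond a_t)\le\mathbb E_tQ_{t,i}(s_t,\phi\diamond a_t)\le\mathbb E_tQ_{t,i}(s_t,a_t).$$
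The law of $a_{t,-i}$ is a candidate in the minimum that defines $\mathrm{val}_i$. Using constant maps $\phi$, we get
$$U_{t,i}(s_t)\le\max_x\mathbb E_tQ_{t,i}(s_t,x,a_{t,-i})\le\mathbb E_tQ_{t,i}(s_t,a_t).$$
This proves the claim.

Set $\alpha=\epsilon h/8\le1/8$, and let $\Sigma_{t,i}=\mathrm{Var}(U_{t,i}(s_{t+1})\,|\,\mathcal F_t)$. The next lemma splits $e_{t,i}$ into a variance and terms common to all players.

**Lemma 5.4.** On $\mathcal E$, we have $e_{t,i}\le\alpha\Sigma_{t,i}+\alpha h+f_t$, where
$$f_t=\chi_t+\mathbb E_t\big[(51/\alpha+84S)\bar\rho_t+\chi_{t+1}+3d_t+d_{t+1}\big].$$

The threat values are not the values of the policy being played. They nevertheless satisfy a law of total variance, since the one-sided inequality (5.1) is enough for it.

**Lemma 5.5.** Let $u_{t,i}=U_{t,i}(s_t)$. On $\mathcal E$,
$$\Sigma_{t,i}\le\gamma\,\mathbb E_tu_{t+1,i}^2-u_{t,i}^2+3h+2e_{t,i}+2\,\mathbb E_td_{t+1}.$$

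The last lemma bounds the common terms, including the number of exploration steps.

**Lemma 5.6.** On $\mathcal E$, outside an event of probability at most $4e^{-L}$,
$$\sum_{t\le T}\big(f_t+\mathbb E_td_{t+1}\big)=O(K/\alpha+\Lambda).$$

Substitute Lemma 5.5 into Lemma 5.4. Since $2\alpha e_{t,i}\le e_{t,i}/2$ and $4\alpha\le1$, rearranging gives
$$e_{t,i}\le2\alpha\big(\gamma\,\mathbb E_tu_{t+1,i}^2-u_{t,i}^2\big)+8\alpha h+\mathbb E_td_{t+1}+2f_t .$$
By Lemma 5.1, the process $Y_{t,i}=X_{t,i}+2\alpha u_{t,i}^2-8\alpha$ therefore satisfies
$$Y_{t,i}\le\gamma\,\mathbb E_tY_{t+1,i}+2f_t+2\,\mathbb E_td_{t+1}.$$
The last two terms are nonnegative and do not depend on $i$. Hence $Z_t=(\max_iY_{t,i})_+\in[0,1]$ satisfies the same recursion. Since $8\alpha=\epsilon h$, we have $(\mathrm{Gap}_t-\epsilon)_+\le Z_t/h$. Lemma 5.2(b) with $u=L$ and Lemma 5.6 now give
$$\sum_{t\le T}(\mathrm{Gap}_t-\epsilon)_+=O\Big(\frac{K}{\alpha h^2}+\frac{\Lambda}{h^2}+\frac{L}{h^3}\Big)=O\Big(\frac{K}{\epsilon h^3}+\frac{\Lambda}{h^2}\Big).$$
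The failure probability is at most $3\delta/8+5e^{-L}\le\delta$. This proves (4.1).

For the regret, add $\epsilon T$ to both sides and choose $\epsilon=\min\{1/h,\sqrt{K/(h^3T)}\}$. Then
$$\epsilon T+\frac{K}{\epsilon h^3}\le2\sqrt{KT/h^3}+\frac{K}{h^2},$$
and $K\le\Lambda$. This completes the proof. ∎

### 5.2 Proof of Theorem 4.5

Every change of phase lowers some entry $U_i(s)$ by at least $b$, and the entries stay in $[0,1]$. There are therefore at most $1+mS/b\le2mS/b$ phases, each with at most $S$ batches. Let $\chi_t$ now indicate a learning step. On every trajectory,
$$\sum_{t\ge1}\chi_t\le2mS^2N/b. \tag{5.3}$$
The stage payoffs $G_i$ are fixed during a phase, and each completed batch solves its stage game approximately.

**Lemma 5.7.** With probability at least $1-\delta/2$, every completed batch at every state $s$ satisfies, for all $i$ and $\phi:\mathcal A_i\to\mathcal A_i$,
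$$\mathbb E_{a\sim\mu_s}G_i(s,\phi\diamond a)\le\bar y_i+b,\qquad \bar y_i\le\mathbb E_{a\sim\mu_s}G_i(s,a)+b. \tag{5.4}$$

We work on this event and first show by induction that the threats are always valid. This is clear for $U_i\equiv1$. Suppose that $U_i(s)$ is lowered to $\bar y_i+b$. The first inequality of (5.4), applied to constant maps, gives (3.1) at $s$ for the new $\nu_i(s)$ and the old $G_i$. Lowering $U_i$ can only lower $G_i$. Hence (3.1) holds after the update, both at $s$ and at all other states.

If $s_t$ is solved, then $U_i(s_t)<\bar y_i+2b$ for every $i$. Together with (5.4), this gives (5.1) with $e=3b$. The threats do not change at such a step. At a learning step we simply use $X_{t,i}\le1$. By Lemma 5.1, in both cases
$$X_{t,i}\le\chi_t+3b+\gamma\,\mathbb E_tX_{t+1,i}.$$
Let $Z_t=(\max_iX_{t,i}-\epsilon h/2)_+$. Since $3b=h\cdot\epsilon h/2$, we have $Z_t\le\chi_t+\gamma\mathbb E_tZ_{t+1}$. Apply Lemma 5.2(b) with $u=L'$, which fails with probability at most $\delta/2$, and use (5.3):
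$$\sum_{t\ge1}(\mathrm{Gap}_t-\epsilon/2)_+\le\frac1h\sum_{t\ge1}Z_t\le\frac{4mS^2N}{bh^2}+\frac{10L'}{h^3}=O\Big(\frac{mS^2B^2L'}{h^8\epsilon^3}\Big).$$
Each step with $\mathrm{Gap}_t>\epsilon$ contributes at least $\epsilon/2$ to the left side, which proves the first claim.

For the regret, add $\epsilon T/2$ and take $\epsilon=(mS^2B^2/T)^{1/4}/h^2$. If this exceeds $1/h$, the claim already follows from $\mathrm{Gap}_t\le1/h$. ∎

## 6 Conclusions and Future Work

We showed that correlated equilibrium play can be learned on a single trajectory of any discounted stochastic game. Threat-VI attains the minimax regret of an MDP with the same states and joint actions. Delayed-Threat has a sample complexity of exploration that is polynomial in the number of players.

Two questions remain. We do not know whether $\sqrt T$ regret is possible with polynomial dependence on $m$ and $B$, and we do not claim that the exponents in Theorem 4.5 are optimal. In addition, our mediator observes deviations, and its punishments need not be equilibria. Obtaining the same rates with subgame-perfect play is open.

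## A Proof of Lemmas 5.1 and 5.2

### A.1 Proof of Lemma 5.1

We drop the index $i$ from values, rewards and tables. Suppose the others follow $\nu_t$ from a state $s'_0$, producing states $s'_n$ and rewards $R'_n$. By (3.1), whatever player $i$ does, the process
$$h\sum_{k<n}\gamma^kR'_k+\gamma^nU_t(s'_n)$$
is a supermartingale. Her discounted payoff, multiplied by $h$, is therefore at most $U_t(s'_0)$ in expectation.

Let $D=X_{t+1}+\|U_t-U_{t+1}\|_\infty$. After an obedient step $t$, the definition of $X_{t+1}$ gives
$$\max\{hV^\dagger_{t+1},\,U_t(s_{t+1})\}\le hV_{t+1}+D. \tag{A.1}$$
For a recommendation $x$ of positive probability, define
$$J(x)=\mathbb E_t\big[hR_t+\gamma(hV_{t+1}+D)\,\big|\,a_{t,i}=x\big],\qquad g(x,x')=\mathbb E_t\big[G_t(s_t,x',a_{t,-i})\,\big|\,a_{t,i}=x\big].$$
By (A.1), we have $g(x,x)\le J(x)$. Also by (A.1), obeying $x$ and then using any strategy yields a normalized payoff of at most $J(x)$. Playing $x'\ne x$ activates the trigger rule and yields at most $g(x,x')$. Every response to $x$ thus yields at most
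$$J(x)+\max_{x'}g(x,x')-g(x,x).$$
Average over $x$, and apply (5.1) to the map that sends $x$ to a maximizing $x'$. This gives $hV^\dagger_t\le\mathbb E_tJ(a_{t,i})+e$.

By (5.1) again,
$$U_t(s_t)\le\mathbb E_tg(a_{t,i},a_{t,i})+e\le\mathbb E_tJ(a_{t,i})+e.$$
Finally, $\mathbb E_tJ(a_{t,i})=hV_t+\gamma\mathbb E_tD$, and the lemma follows. ∎

### A.2 Proof of Lemma 5.2

By convexity, $e^{-\theta z}\le1-(1-e^{-\theta})z$ on $[0,1]$. Moreover, $1-e^{-\theta}\ge\theta/(1+\theta)$. Hence
$$\exp\Big(\frac{\theta}{1+\theta}\sum_{t\le n}\mathbb E_tZ_{t+1}-\theta\sum_{t\le n}Z_{t+1}\Big)$$
is a supermartingale. By Ville's inequality, it stays below $e^u$ with probability at least $1-e^{-u}$. Rearranging gives (a).

For (b), use (a) with $\theta=h/2$. Since $\gamma(1+h/2)\le1-h/2$ and $Z_{n+1}\le1$,
$$\sum_{t\le n}Z_t\le(1-h/2)\sum_{t\le n}Z_t+1+\frac{4u}h+\sum_{t\le n}g_t .$$
Rearranging gives (b). ∎

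## B Proof of Lemmas in Section 5.1

We start with four elementary facts. Let $p$ and $\hat p$ be distributions with $\|\sqrt{\hat p}-\sqrt p\|_2\le\kappa$. For every $f:\mathcal S\to[0,1]$,
$$\big|\|f\|_{\hat p}-\|f\|_p\big|\le\kappa,\qquad |\sigma_{\hat p}(f)-\sigma_p(f)|\le\kappa, \tag{B.1}$$
$$|(\hat p-p)f|\le\kappa,\qquad |(\hat p-p)f|\le2\kappa\|f\|_{\hat p}+\kappa^2. \tag{B.2}$$
Both parts of (B.1) follow from the triangle inequality in $\ell_2$, using $\sigma_p(f)=\min_{c\in[0,1]}\|f-c\|_p$ for the second. The first part of (B.2) follows from $\|\hat p-p\|_1\le\kappa\|\sqrt{\hat p}+\sqrt p\|_2\le2\kappa$. The second follows from Cauchy–Schwarz and the identity
$$p-\hat p=2\sqrt{\hat p}\,\big(\sqrt p-\sqrt{\hat p}\big)+\big(\sqrt p-\sqrt{\hat p}\big)^2.$$

### B.1 Proof of Lemma 5.3

Generate the outcomes of each pair $(s,a)$ in advance as an i.i.d. sequence. Let $\mathcal E$ be the event that for all $t\le T$, $(s,a)$, $i$ and $s'$,
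$$|\hat r_{t,i}-r_i|\le\sqrt{\rho_t},\qquad |(\hat P_t-P)v_i^*|\le\sqrt{2\rho_t}\,\sigma_P(v_i^*)+\rho_t,$$
$$|\hat P_t(s')-P(s')|\le\sqrt{2\rho_tP(s')}+\rho_t.$$
These bounds are trivial for an unvisited pair. By the Hoeffding and Bernstein inequalities and a union bound over sample sizes, $\mathcal E$ fails with probability at most $2SAT(2m+S)e^{-L}\le3\delta/8$.

Write $p=P(s')$ and $\hat p=\hat P_t(s')$. On $\mathcal E$, we have $\sqrt{\hat p}\le\sqrt p+\sqrt{\rho_t}$. If $p\le4\rho_t$, then $\sqrt p-\sqrt{\hat p}\le2\sqrt{\rho_t}$. If $p>4\rho_t$, then
$$\sqrt p-\sqrt{\hat p}\le|p-\hat p|/\sqrt p\le(\sqrt2+1/2)\sqrt{\rho_t}\le2\sqrt{\rho_t}.$$
Summing squares over $s'$ proves the first claim of the lemma.

We now drop the index $i$ and prove by induction on $t$ that
$$Q_t\ge G_t,\qquad 0\le Q_t-q^*\le C_t. \tag{B.3}$$
This holds at $t=0$. Assume that it holds at $t-1$, and write $U=U_{t-1}$ and $W=W_{t-1}$. Applying $\mathrm{val}_i$ gives $0\le U-v^*\le W$. By (B.1) and (B.2),
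$$\begin{aligned}|(\hat P_t-P)v^*|&\le\sqrt{2\rho_t}\big(\sigma_{\hat P_t}(U)+\|W\|_{\hat P_t}+\kappa_t\big)+\rho_t,\\ |(\hat P_t-P)(U-v^*)|&\le2\kappa_t\|W\|_{\hat P_t}+\kappa_t^2.\end{aligned}$$
Since $\sqrt{\rho_t}\le\kappa_t/2$, adding these bounds yields
$$h|\hat r_t-r|+|(\hat P_t-P)v^*|+|(\hat P_t-P)(U-v^*)|\le\mathrm{UCB}_t. \tag{B.4}$$
Let $\tilde Q=h\hat r_t+\gamma\hat P_tU+\mathrm{UCB}_t$ be the new backup. By (B.4),
$$G_{t-1}\le\tilde Q\le G_{t-1}+2\,\mathrm{UCB}_t. \tag{B.5}$$
Hence $Q_t=\min\{Q_{t-1},\tilde Q\}\ge G_{t-1}$. Since $U\ge U_t$ and $U\ge v^*$, this gives both $Q_t\ge G_t$ and $Q_t\ge q^*$.

Next, (B.4) also gives $\tilde Q-q^*\le2\,\mathrm{UCB}_t+\gamma\hat P_tW$. If $\kappa_t\le1/4$, then $\sigma_{\hat P_t}(U)\le1/2$ and $\|W\|_{\hat P_t}\le1$ imply $\mathrm{UCB}_t\le4.5\kappa_t$. If $\kappa_t>1/4$, then $Q_t-q^*\le1\le9\kappa_t$. In both cases,
$$Q_t-q^*\le9\kappa_t+\gamma\hat P_tW.$$
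We also have $Q_t-q^*\le Q_{t-1}-q^*\le C_{t-1}$. This completes the induction.

The upper bound on $Q_t-G_t$ follows from (B.5) and $G_{t-1}\le G_t+d_t$. Finally, $\nu_t(s)$ attains $\mathrm{val}_i(Q_t(s,\cdot))=U_t(s)$, and $G_t\le Q_t$. This gives (3.1). ∎

### B.2 Proof of Lemma 5.4

Fix a pair $(s_t,a)$. Write $\rho=\rho_t$, $\kappa=\kappa_t$, $\sigma=\sigma_P(U_{t,i})$ and $w=P[(W_{t-1}-\beta)_+]$. By (B.1) and the triangle inequality,
$$\sigma_{\hat P_t}(U_{t-1,i})\le\sigma+d_t+\kappa,\qquad \|W_{t-1}\|_{\hat P_t}\le\beta+\sqrt w+\kappa.$$
Using $\kappa\beta=2\sqrt{\rho h}$, $h\le\sqrt h$ and $\sqrt\rho\le\kappa/2$, we obtain
$$2\,\mathrm{UCB}_{t,i}\le14\sqrt{\rho h}+2\sqrt{2\rho}\,\sigma+2\sqrt{2\rho}\,d_t+6\kappa\sqrt w+(10+\sqrt2)\kappa^2.$$
By the AM–GM inequality, the first four terms are at most
$$\alpha h+49\rho/\alpha,\qquad \alpha\sigma^2+2\rho/\alpha,\qquad d_t+\kappa^2/2,\qquad w+9\kappa^2,$$
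respectively. Since $21\kappa^2=84S\rho$, Lemma 5.3 gives
$$Q_{t,i}-G_{t,i}\le\alpha\sigma^2+\alpha h+(51/\alpha+84S)\rho+w+2d_t .$$
Now average over $a=a_t$. The mean of $\sigma^2$ is at most $\Sigma_{t,i}$. The mean of $w$ is
$$\mathbb E_t(W_{t-1}(s_{t+1})-\beta)_+\le\mathbb E_t[\chi_{t+1}+d_t+d_{t+1}].$$
Adding $\chi_t$ completes the proof. ∎

### B.3 Proof of Lemma 5.5

Let $\bar u=\mathbb E_tU_{t,i}(s_{t+1})$. By (5.1), we have $u_{t,i}\le h+\bar u+e_{t,i}$. Both $u_{t,i}$ and $\bar u$ lie in $[0,1]$, so
$$u_{t,i}^2-\bar u^2\le2h+2e_{t,i}.$$
Similarly,
$$U_{t,i}(s_{t+1})^2\le u_{t+1,i}^2+2d_{t+1}\le\gamma u_{t+1,i}^2+h+2d_{t+1}.$$
Substituting both bounds into $\Sigma_{t,i}=\mathbb E_t[U_{t,i}(s_{t+1})^2]-\bar u^2$ proves the lemma. ∎

### B.4 Proof of Lemma 5.6

All sums below run over $t\le T$. Let $n=\sum\chi_t$, $\theta=h\beta/4$ and $\omega_t=(W_t(s_t)-\beta)_+$, so that $\omega_t\le\chi_t$.

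We apply Lemma 5.2(a) four times with $u=L$. We use the parameter $1$ for the $\mathcal F_{t+1}$-measurable variables $\bar\rho_t/L$, $d_{t+1}$ and $\chi_{t+1}$, and the parameter $\theta$ for $\omega_{t+1}$. With (5.2), this gives
$$\sum\mathbb E_t\bar\rho_t\le4K,\qquad \sum\mathbb E_td_{t+1}\le2(m+1)S+2L,\qquad \sum\mathbb E_t\chi_{t+1}\le2n+2+2L, \tag{B.6}$$
$$\sum(\mathbb E_t\omega_{t+1}-\omega_t)\le\theta n+2+2L/\theta. \tag{B.7}$$

It remains to bound $n$. If $\chi_t=1$, then $a_t$ is $\mathcal F_t$-measurable and $W_t(s_t)=C_t(s_t,a_t)$. By the update of $C_t$ and (B.2), evaluated at $(s_t,a_t)$,
$$\omega_t\le10\kappa_t+\gamma PW_{t-1}-\beta\le10\kappa_t+P[(W_{t-1}-\beta)_+]-h\beta .$$
We have $h\beta=4\theta$ and $10\kappa_t\le\theta+25\kappa_t^2/\theta=\theta+100S\bar\rho_t/\theta$. Therefore
$$3\theta\chi_t\le100S\bar\rho_t/\theta+\mathbb E_t[\omega_{t+1}+d_t+d_{t+1}]-\omega_t .$$
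This also holds when $\chi_t=0$, because then $\omega_t=0$. Summing and using (5.2), (B.6) and (B.7),
$$2\theta n\le(100SK+2L)/\theta+3(m+1)S+2L+2.$$
Since $\theta\le1$ and $\theta^{-2}=16S/h^3$, we conclude that $n=O(\Lambda)$. Substituting this bound, (5.2) and (B.6) into the definition of $f_t$ proves the lemma. ∎

## C Proof of Lemmas in Section 5.2

### C.1 Proof of Lemma 5.7

Fix a phase number, a state $s$ and a player $i$, and index the rounds of the batch by $k$. Let $\pi_k$ be the distribution of this player's learner, and let $\phi\pi_k$ be its image under $\phi$. Let $\ell_k(x)$ be the mean of $1-G_i(s,x,a_{-i})$ under the other learners' distributions in round $k$. Set $\hat\Sigma=\sum_k\sum_x\hat\ell_k(x)$.

Row $x$ of $M_k$ runs exponential weights on the nonnegative losses $\pi_k(x)\hat\ell_k$. The standard second-order regret bound for exponential weights gives
$$\sum_k\pi_k(x)\Big(\sum_{x'}M_k(x,x')\hat\ell_k(x')-\hat\ell_k(\phi(x))\Big)\le\frac{\log B}\eta+\frac\eta2\sum_k\pi_k(x)^2\sum_{x'}M_k(x,x')\hat\ell_k(x')^2 .$$
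Sum over $x$, using $\pi_kM_k=\pi_k$, $\pi_k(x)^2\le\pi_k(x)$ and $\pi_k(x')\hat\ell_k(x')\le1$. Together with the identity $\langle\pi_k,\hat\ell_k\rangle=1-y_k-\eta\sum_x\hat\ell_k(x)$, this yields
$$\sum_k(1-y_k)\le\sum_k\langle\phi\pi_k,\hat\ell_k\rangle+\frac{B\log B}\eta+\frac{3\eta}2\hat\Sigma. \tag{C.1}$$

Let $c_k\in[0,1]^{\mathcal A_i}$ be determined before round $k$, and put $z=\eta c_k(x_k)(1-y_k)/\pi_k(x_k)$. Then
$$\eta\langle c_k,\hat\ell_k\rangle\le\frac z{1+z}\le\log(1+z),$$
and the conditional mean of $z$ is $\eta\langle c_k,\ell_k\rangle$. Hence $\exp(\eta\sum_k\langle c_k,\hat\ell_k-\ell_k\rangle)$ is a supermartingale. We keep it constant outside the rounds of this batch, so it does not matter whether the batch is ever completed. By Ville's inequality, with probability at least $1-e^{-BL'}$,
$$\sum_k\langle c_k,\hat\ell_k-\ell_k\rangle\le BL'/\eta .$$
Apply this to $c_k=\phi\pi_k$ for each of the at most $B^B$ maps $\phi$, and to $c_k\equiv1$. Since $Be^{-L'}\le1$, the total failure probability is at most $(B+1)e^{-L'}$.

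For a completed batch, we then have $\hat\Sigma\le BN+BL'/\eta$, and (C.1) gives
$$\sum_{k\le N}\big(1-y_k-\langle\phi\pi_k,\ell_k\rangle\big)\le\frac{2BL'}\eta+\frac{3\eta BN}2+\frac{3BL'}2\le5B\sqrt{NL'}\le bN .$$
The left side equals $N\big(\mathbb E_{a\sim\mu_s}G_i(s,\phi\diamond a)-\bar y_i\big)$. This is the first inequality of (5.4).

The conditional means of the payoffs $y_k$ average to $\mathbb E_{a\sim\mu_s}G_i(s,a)$. By the maximal Azuma–Hoeffding inequality, the probability that the batch is completed and $\bar y_i$ exceeds this average by more than $\sqrt{L'/(2N)}\le b$ is at most $e^{-L'}$. This is the second inequality of (5.4).

A union bound over the $m$ players and the at most $2mS^2/b$ batches gives a total failure probability of at most $6m^2S^2Be^{-L'}/b=\delta/2$. ∎
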